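# A Convex Form of High-breakdown Regression and Its Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex losses of the residual cannot resist leverage points, and a common remedy is to lift the problem to a convex program with more variables. We determine how much robustness a lift of polynomial size can buy. At the $p$-dimensional Gaussian design, any contamination level below $1/2$ can be withstood by minimizing the average of a single convex Lipschitz loss in $O(p^{10})$ variables, and the exponent 10 cannot be lowered. More generally, the optimal breakdown point is a step function of the exponent. It takes the values $0, 0.262, 0.359, 0.431, 0.481, 1/2$, with steps at $p^2,p^4,\dots,p^{10}$. If the design is only known to be in general position, no polynomial number of variables keeps the breakdown point away from zero. The lower bounds need no complexity assumption and allow arbitrary convex losses and arbitrary rounding.

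## 1 Introduction

A few observations with extreme covariates can ruin a regression fit. The classical estimators that survive them, such as least median of squares [4], minimize non-convex objectives. Yu, Aslan and Schuurmans [1] framed this as a dilemma: a non-constant convex loss of the residual responds without bound to one leverage point, while bounded losses are NP-hard to minimize. They lifted the problem to a convex program with a matrix variable, proved bounded response to one outlier under side conditions, and asked whether high breakdown and robust scale estimation were within reach.

Behind this lies a more basic question. Once extra variables are allowed, does convexity limit robustness at all? If it does not, how many variables does a given breakdown point cost?

We answer both questions for estimators that minimize the average of a convex loss. Table 1 gives the answer at the standard Gaussian design. Convexity does not prevent the breakdown point from approaching $1/2$, but the cost rises in five discrete steps. We also show that for designs in general position, every fixed positive breakdown point costs superpolynomially many variables. This last result is an unconditional form of the dilemma.

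| Contamination level | Variables needed and sufficient |
|---|---|
| $(0,\ 0.262)$ | $p^2$ |
| $(0.262,\ 0.359)$ | $p^4$ |
| $(0.359,\ 0.431)$ | $p^6$ |
| $(0.431,\ 0.481)$ | $p^8$ |
| $(0.481,\ 1/2)$ | $p^{10}$ |

*Table 1: Optimal size, up to logarithmic factors. The exact thresholds are defined in (2).*

The construction rests on two developments. *Chained M-estimation* turns a multi-stage procedure, including its scale estimates, into one jointly convex loss. A *jump* step then removes an arbitrarily large initial error in a bounded number of stages, by charging every failure to a new portion of the data.

The closest earlier results on convex losses use no lift. They include the breakdown point $0.239$ of least absolute deviations when only responses are corrupted [5], and the impossibility results of [1, 6, 7]. Generalized M-estimators downweight leverage points, but their breakdown point vanishes as $p$ grows [3]. Lifted losses are studied in work on surrogate dimension [8, 9], from which we take the observation that a minimizer in $\mathbb R^D$ is certified by $D$ expectations. Statistical query bounds also constrain convex programs [10], provided the losses are bounded and approximate minimizers suffice. We need neither condition.

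Several other ingredients are borrowed. Our hard distributions hide a direction by conditional moment matching, as in [11–13]. We average over that direction as in [14], and use monomial features as in [15]. The largest atom compatible with given moments is classical [16] and has recently been applied to robust classification [17]. The construction uses outlier filtering [18], subspace growth from filtered moments [19], differences of convex functions [20], and Huber's concomitant scale [2].

Efficient robust regression algorithms exist outside our class. They filter before fitting [12, 21], or solve relaxations whose size grows with the sample [22, 23], as does the relaxation written in [1]. These results do not say what the minimizer of one convex loss can achieve.

## 2 Preliminaries

We consider the model
$$y=x^T\theta^*+\xi,\qquad x\sim\mu,\quad \xi\sim N(0,1)\text{ independent of }x, \tag{1}$$
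and write $P_{\theta^*}$ for the law of $z=(x,y)\in\mathbb R^{p+1}$. Let $\gamma_p=N(0,I_p)$ and $\gamma=\gamma_1$. The design $\mu$ is in *general position* if every hyperplane through the origin has $\mu$-measure zero. Except in Theorem 3, $\mu=\gamma_p$.

**Convex estimators:** As is usual in robust statistics [2], we treat an estimator as a functional of the data distribution $Q$.

**Definition 1 (Convex M-estimator).** *A convex M-estimator of size $D$ consists of a closed convex set $U\subseteq\mathbb R^D$, a Borel loss $L:\mathbb R^{p+1}\times\mathbb R^D\to\mathbb R$, and an arbitrary link $\Gamma:U\to\mathbb R^p$. The loss is convex in its second argument and bounded on bounded sets. For every compactly supported $Q$, the risk $\mathbb E_QL(z;u)$ attains its minimum on $U$. The estimate is $\Gamma(u)$ for any minimizer $u$.*

A convex regularizer can be absorbed into $L$, and semidefinite constraints into $U$. The link plays the role of rounding.

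**Robustness:** An adversary may replace a fraction $\varepsilon$ of the distribution, covariates included.

**Definition 2 (Breakdown).** *The maximum bias at level $\varepsilon$ is the supremum of $\|\Gamma(u)-\theta^*\|$ over all $\theta^*$, all compactly supported $Q$ with $\mathrm{TV}(Q,P_{\theta^*})\le\varepsilon$, and all minimizers $u$ for $Q$. The estimator withstands $\varepsilon$ if this is finite. Its breakdown point is the supremum of the levels it withstands.*

For regression equivariant estimators this is the usual total variation breakdown point. For others, the supremum over $\theta^*$ excludes estimators that are bounded only because they shrink toward zero. No estimator withstands $\varepsilon>1/2$, as an equal mixture of two models shows.

**Thresholds:** Let $h_0,h_1,\dots$ be the Hermite polynomials orthonormal for $\gamma$, and put $K_k=h_0^2+\dots+h_k^2$. Define $a_k\in(0,\infty]$ and $\varepsilon_k$ by
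$$\int_{-a_k}^{a_k}K_k\,d\gamma=1,\qquad \varepsilon_k=\gamma\{|s|>a_k\}. \tag{2}$$
Thus $\varepsilon_0=0$. The other values are evaluated in Section 6.

We also use the Hermite tensors $H_j(x)\in(\mathbb R^p)^{\otimes j}$. These are symmetric, and $\langle H_j(x),v^{\otimes j}\rangle=h_j(v^Tx)$ for unit $v$. The vector $H=(H_0,\dots,H_{2k})$ satisfies $\mathbb E_{\gamma_p}\langle a,H\rangle^2\le\|a\|^2$ for every $a$.

## 3 Chained M-estimation

We first show how to build one convex loss from several stages. Assume for now that $\|x\|\le X$.

Split the variables into groups $u_0,u_1,\dots$. A *block* is a nonnegative Borel function $B_i(z;u_0,\dots,u_i)$ that is jointly convex in the variables and Lipschitz in them, uniformly in $z$. Its new variable $u_i$ is *$\delta$-stationary* if
$$\mathbb E_QB_i(z;u_{<i},u_i)\le \mathbb E_QB_i(z;u_{<i},v)+\delta\|v-u_i\|\quad\text{for all }v.$$

**Lemma 1.** *Given finitely many blocks and tolerances $\delta_i>0$, there are weights $c_i>0$ with the following property. For every $Q$, at every minimizer of $\mathbb E_Q\sum_ic_iB_i$, each $u_i$ is $\delta_i$-stationary.* (Proof given in Appendix A.)

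A stage usually depends non-convexly on earlier variables. The next lemma repairs this at all scales at once.

**Lemma 2.** *Let $t$ be an earlier scalar variable. Let $\ell\in\mathbb R^d$ list earlier variables and possibly a residual $y-x^T\theta$, with $\theta$ linear in earlier variables. Let $f(x,\omega,b)$ be smooth with $\nabla_b^2f\succeq I$, and equal to $\|b\|^2/2$ plus a constant for $\omega$ outside a compact subset of $\mathbb R^d$.*

*Then there is a block with new variable $v$, positively homogeneous in $(t,\ell,v)$, such that if $t>0$, $0<\eta<1$ and $v$ is $\eta/4$-stationary,*
$$\big\|v/t-\arg\min_b\mathbb E_Qf(x,\ell/t,b)\big\|\le\eta .$$
(Proof given in Appendix A.)

## 4 A Convex Estimator with High Breakdown

Fix $1\le k\le5$ and $\varepsilon<\min(\varepsilon_k,1/2)$. In this section and Appendix B, a *constant* depends only on $\varepsilon$ and $k$. Weights and tolerances may also depend on $p$.

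Write $P=P_{\theta^*}$. We set the loss to zero when $\|x\|>X$, which amounts to conditioning $Q$ on $\|x\|\le X$. After taking $X$ large and increasing $\varepsilon$ slightly, we may assume that
$$Q\{\|x\|\le X\}=1,\qquad Q\ge Q_0\ \text{ for a measure } Q_0\le P\text{ of mass at least }1-\varepsilon. \tag{3}$$
Put $\alpha=1/2-\varepsilon$. For a current estimate $\theta$, let
$$r=y-x^T\theta,\qquad r^*=y-x^T\theta^*,\qquad \sigma(\theta)=\sqrt{1+\|\theta-\theta^*\|^2}.$$
Under $P$ we have $r\sim N(0,\sigma(\theta)^2)$. By Lemma 1, we may assume that every block is stationary to whatever tolerance we specify.

**Scale:** Each step below begins with a new variable $t$ and the block $\max\{t,|r|\}-t/2$. Tolerance $\alpha/2$ gives $Q\{|r|\le t\}\ge(1-\alpha)/2$ and $Q\{|r|<t\}\le(1+\alpha)/2$. By (3), $P\{|r|\le t\}$ lies between $\alpha/2$ and $1-\alpha/2$. Hence, for a constant $B\ge1$,
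$$\sigma(\theta)/B\le t\le B\,\sigma(\theta). \tag{4}$$

**Filtering:** Fix a smooth nonincreasing function $w_0$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Let $\Upsilon(s)=\int_s^\infty w_0$. For features $\Phi(z)$ that are bounded under $Q$, and for $\lambda>0$, the *filter* is
$$T=\arg\min_b\ \tfrac12\|b\|^2+\lambda^{-1}\mathbb E_Q\Upsilon(\lambda\langle b,\Phi\rangle). \tag{5}$$
Put $q=\lambda\langle T,\Phi\rangle$ and $w=w_0(q)$. Optimality gives
$$T=\mathbb E_Q[w\Phi],\qquad \|T\|^2=\lambda^{-1}\mathbb E_Q[wq]\le2/\lambda. \tag{6}$$
If $\mathbb E_P\langle a,\Phi\rangle^2\le C_\Phi\|a\|^2$ for all $a$, it follows that
$$P\{w<1\}\le\mathbb E_Pq^2\le 2C_\Phi\lambda. \tag{7}$$
So the filter bounds the weighted moments while discarding little clean data.

**Contraction:** Below the level $\varepsilon_k$, filtered moments of degree at most $2k$ reveal part of the error $\theta^*-\theta$. Repeating this finds a subspace of constant dimension that nearly contains the error, and a majority vote locates it there.

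**Lemma 3.** *There are a constant $C_0\ge1$ and a chain of blocks with $O(p^{2k})$ new variables that turns $\theta$ into $\theta'$ with $\sigma(\theta')\le\max\{\sigma(\theta)/2,\,C_0\}$.* (Proof given in Appendix B.)

**Jump:** The initial error is unbounded, so no fixed number of contractions suffices. We interleave them with a least absolute deviations fit that ignores points already recognized as outliers.

**Lemma 4.** *There are constants $c>0$ and $\Lambda\ge1$, and a chain of blocks with $O(p^2)$ new variables, that turn $\theta$ into $\theta'$ as follows. With $h=\|\theta'-\theta^*\|$, either $h=0$ or*
$$Q\{h/\Lambda<|r^*|\le\Lambda\sigma(\theta)\}>c.$$
(Proof given in Appendix B.)

**Assembly:** Start with a variable $\theta_0$ and the block $|y-x^T\theta_0|$. A *phase* is one jump followed by $\lceil\log_2(2\Lambda^2)\rceil$ contractions. Run $\lceil1/c\rceil$ phases. Finish with a block equal to the norm of all variables other than $\theta_0$. The loss is the weighted sum from Lemma 1, and the link returns the last estimate.

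## 5 Properties

**Robustness:** The assembled loss gives the upper bounds in Table 1.

**Theorem 1.** *Let $1\le k\le5$ and $0<\varepsilon<\min(\varepsilon_k,1/2)$. There is $C$ such that, for every $p$, some convex M-estimator of size at most $Cp^{2k}$ has maximum bias at most $C$ at level $\varepsilon$. It is unconstrained, its loss is Lipschitz in the variables, and its link is linear. It is equivariant under $y\mapsto sy+x^Tb$ for $s>0$ and $b\in\mathbb R^p$.* (Proof given in Appendix B.)

By equivariance, the noise level need not be known.

**Consistency:** The proof applies to any $Q$ within distance $\varepsilon$ of the model with $\mathbb E_Q|y|<\infty$, and the risk is coercive for such $Q$. Under i.i.d. sampling, the convex empirical risks converge locally uniformly almost surely. Hence $\limsup\|\hat\theta-\theta^*\|\le C$.

To obtain consistency, add $p$ separate variables with the squared loss, and project the least squares fit onto the ball of radius $2C$ around $\hat\theta$. The maximum bias is then at most $3C$, and on clean data the estimate eventually equals least squares.

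**Optimality:** Neither the thresholds nor the exponents can be improved.

**Theorem 2.** *Let $k\ge1$ and $\varepsilon>\varepsilon_{k-1}$. There is $c>0$ such that, for all large $p$, no convex M-estimator of size at most $c\,p^{2k}/(\log p)^{4k}$ withstands $\varepsilon$.* (Proof given in Appendix C.)

**Corollary 1.** *As $p\to\infty$, the best breakdown point among convex M-estimators of size at most $p^\kappa$ tends to $\varepsilon_k$ if $2k<\kappa<2k+2$ with $0\le k\le4$. It tends to $1/2$ if $\kappa>10$.*

This follows from the two theorems, since $\varepsilon_4<1/2<\varepsilon_5$.

**General designs:** Least median of squares withstands every $\varepsilon<1/2$ at every design in general position. No convex loss of polynomial size comes close to this.

**Theorem 3.** *For all $\varepsilon>0$ and $\kappa>0$, and all large $p$, there is a design in general position on $\mathbb R^p$ at which no convex M-estimator of size at most $p^\kappa$ withstands $\varepsilon$.* (Proof given in Appendix C.)

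## 6 Numerical Evaluation

Table 2 lists $K_k(s)$ in terms of $t=s^2$. The derivatives show that $K_k$ increases with $|s|$ for $1\le k\le5$, which Appendix B uses.

| $k$ | $k!\,K_k$ | $dK_k/dt$ | $a_k$ | $\varepsilon_k$ |
|---|---|---|---|---|
| 1 | $1+t$ | $1$ | 1.123 | 0.262 |
| 2 | $3+t^2$ | $t$ | 0.917 | 0.359 |
| 3 | $9+9t-3t^2+t^3$ | $((t-1)^2+2)/2$ | 0.788 | 0.431 |
| 4 | $45+30t^2-8t^3+t^4$ | $t((t-3)^2+6)/6$ | 0.705 | 0.481 |
| 5 | $225+225t-150t^2+90t^3-15t^4+t^5$ | $((t^2-6t+5)^2+8t^2+20)/24$ | 0.642 | 0.521 |

*Table 2: Solutions of (2), to three decimals.*

Over the central interval of Gaussian mass $1/2$, the integral of $K_4$ is about $0.959$ and that of $K_5$ is about $1.052$. This is the origin of the exponent 10.

## 7 Conclusion

One convex loss can approach the maximal breakdown point at the Gaussian design, and we have found the size this requires at every level except the thresholds themselves. For general designs, polynomial size does not suffice.

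Our results concern the number of variables. The constants in Theorem 1 are very large, and we have not bounded the cost of evaluating or minimizing its loss. It remains open whether a well-conditioned loss attains the same thresholds, whether the logarithm in Theorem 2 can be removed, and whether any finite size gives high breakdown at all designs in general position.

# Supplement

## A Deriving the Chained Loss

**Proof of Lemma 1.** Choose the weights in order, decreasing so quickly that $\sum_{j>i}c_j\,\mathrm{Lip}(B_j)\le c_i\delta_i$ for all $i$. At a minimizer, replace $u_i$ by $v$. Earlier blocks do not change, and the later ones change by at most $c_i\delta_i\|v-u_i\|$ in total. The risk cannot decrease, which is the claim. ∎

**Proof of Lemma 2.** Let $R_0=\sup\|\nabla_bf(x,\omega,0)\|<\infty$. By strong convexity, the minimizer $b^*$ has norm at most $R_0$.

For large $A$, the function $f+A\sqrt{1+\|\omega\|^2}$ is nonnegative and jointly convex on $\{\|b\|\le R_0+2\}$. Indeed, the $\omega\omega$ and $\omega b$ second derivatives of $f$ are bounded there and vanish outside a compact set of $\omega$. On that set the added term has Hessian at least a positive multiple of $AI$. Since $\nabla_b^2f\succeq I$, the Schur complement is positive semidefinite.

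Its perspective
$$t\,f(x,\ell/t,v/t)+A\|(t,\ell)\|$$
is therefore convex on the cone $\{t>0,\ \|v\|\le(R_0+2)t\}$. It is Lipschitz uniformly in $x$, because $\nabla_\omega f$, $\nabla_bf$ and $f-\omega^T\nabla_\omega f-b^T\nabla_bf$ are bounded. Extend it to the whole space by infimal convolution with a large multiple of the norm. The extension is nonnegative, convex, positively homogeneous, Lipschitz and Borel. This is the block.

Let $\mathcal R(v)$ be its expectation. Strong convexity gives $\mathcal R(v)-\mathcal R(tb^*)\ge t\eta^2/2$ on the sphere $\|v-tb^*\|=t\eta$. By convexity, $\mathcal R(v)-\mathcal R(tb^*)\ge(\eta/2)\|v-tb^*\|$ outside that sphere. No such point is $\eta/4$-stationary. ∎

## B Robustness

Sections B.1–B.3 analyze an ideal contraction, and B.4 implements it by blocks. Put
$$\rho=r/t,\qquad \beta=(\theta^*-\theta)/t,\qquad \nu=1/t.$$
Under $P$ we have $\rho=x^T\beta+\nu\xi$. By (4), $\|\beta\|^2+\nu^2\le B^2$ and $\nu\le B/\sigma(\theta)$.

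### B.1 A Test That Contamination Cannot Hide

Let $\mathbf h=(h_0,\dots,h_k)$ and $\mathbf e=\mathbf h/\|\mathbf h\|$, so that $\|\mathbf h\|^2=K_k$.

**Lemma 5.** *There is a constant $g\in(0,1)$ with the following property. Let $Y,W$ be jointly Gaussian standard normals with correlation at least $1-g$. If a random variable $\pi\in[0,1]$ has $\mathbb E\pi\ge1-\varepsilon-g$, then*
$$\mathbb E\big[\pi\langle\mathbf e(Y),\mathbf h(W)\rangle^2\big]\ge1+2g.$$

*Proof.* Since $K_k$ increases with $|s|$, we have $\mathbb E[\pi K_k(Y)]\ge\int_{-a}^aK_k\,d\gamma$, where $\gamma[-a,a]=1-\varepsilon-g$. As $g\to0$, this integral tends to a limit greater than 1, because $\varepsilon<\varepsilon_k$.

The continuous function $\langle\mathbf e(Y),\mathbf h(W)\rangle^2$ is at most $K_k(W)$ and equals $K_k(Y)$ when $W=Y$. By uniform integrability, its $L_1$ distance from $K_k(Y)$ tends to zero as the correlation tends to 1. Any sufficiently small $g$ works. ∎

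### B.2 Growing a Subspace

Let $\mathcal M_m=\{M:0\preceq M\preceq I_p,\ \operatorname{rank}M\le m\}$. A matrix $M$ represents the subspace $V(M)=\ker(I-M)$. Using matrices keeps the update continuous.

A *round* has parameters $R,J,\lambda,\tau$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to 1 on the ball of radius $R$ and to 0 outside radius $2R$. Put
$$\zeta=(\rho,Mx),\qquad Z=\chi(\zeta)\,(1,\zeta)^{\otimes J},\qquad \Phi_M=Z\otimes H(x).$$
Apply the filter (5) to $\Phi_M$. Its components are $T_j=\mathbb E_Q[wZ\otimes H_j]$. Inequality (7) holds with $C_\Phi=(1+4R^2)^J$, and $\mathbb E_P\|\zeta\|^2\le B^2+m$. Hence
$$P\{w\chi<1\}\le(B^2+m)/R^2+2\lambda(1+4R^2)^J. \tag{8}$$

Define $N\succeq0$ by $v^TNv=\sum_{j=1}^{2k}\|T_j\cdot v\|^2$, where $v$ is contracted with the last index. By (6), $\operatorname{tr}N\le2/\lambda$.

Obtain $M'$ by applying to the eigenvalues of $M+N$ the function that is 0 up to $\tau/2$, is 1 from $\tau$ on, and is linear in between. Then $M'\in\mathcal M_{m'}$ with $m'=\lceil2(m+2/\lambda)/\tau\rceil$, and
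$$v^T(M+N)v\le\tau\quad\text{for every unit }v\perp V(M'). \tag{9}$$

**Lemma 6.** *For all $m$ and $\eta\in(0,1)$ there are $R,J,\lambda,\tau$, independent of $p$, such that $M\in\mathcal M_m$ and $\nu\le\eta$ imply*
$$\operatorname{dist}(\beta,V(M'))\le(1-g)\operatorname{dist}(\beta,V(M))+2\eta.$$

The rate $g$ does not depend on $m$. This is what keeps the number of rounds constant.

*Proof.* We first choose the parameters. Take $R$ so that the first term of (8) is at most $g/2$. Put $\eta'=g/(3k+6)$, and choose a polynomial vector $\hat{\mathbf e}$ with $\|\hat{\mathbf e}(y)-\mathbf e(y)\|\le\eta'$ for $|y|\le2R(1+B)/\eta$. By orthonormality, there are polynomials $c_j$ with
$$\langle\hat{\mathbf e}(y),\mathbf h(s)\rangle^2-\|\hat{\mathbf e}(y)\|^2=\sum_{j=1}^{2k}c_j(y)h_j(s).$$
Let $J\ge1$ bound their degrees, and take $\lambda$ so that the second term of (8) is at most $g/2$.

Whenever $\|a\|\le(1+B)/\eta$, expansion in monomials gives $\chi\,c_j(a^T\zeta)=\langle b_j,Z\rangle$ with $\sum_j\|b_j\|^2\le C'$, where $C'$ is independent of $p$. Take $\tau<\min\{g^2/C',\,\eta^2/B^2\}$.

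Now write $\beta=\beta_1+\beta_2$ with $\beta_1\in V(M)$ and $\beta_2\perp V(M)$, and put $s=(\|\beta_2\|^2+\nu^2)^{1/2}$. We may assume $\beta\notin V(M')$. Let $v\perp V(M')$ be the unit vector with $v^T\beta=\operatorname{dist}(\beta,V(M'))$. By (9), $|v^T\beta_1|\le B\sqrt\tau\le\eta$. Since $s\le\|\beta_2\|+\eta$, it suffices to prove
$$v^T\beta_2\le\max\{\eta,(1-g)s\}.$$

Suppose this fails, so that $s>\eta$. Set $Y=(\rho-\beta_1^TMx)/s$ and $W=v^Tx$. Under $P$ these are standard normals with correlation $v^T\beta_2/s>1-g$. Also $Y=a^T\zeta$ with $\|a\|\le(1+B)/\eta$.

Apply Lemma 5 with $\pi=w\chi\,dQ_0/dP$. Where $\chi>0$, replacing $\mathbf e$ by $\hat{\mathbf e}$ changes the square by at most $3\eta'K_k(W)$. Squares are nonnegative and $Q\ge Q_0$, so
$$\mathbb E_Q\big[w\chi\langle\hat{\mathbf e}(Y),\mathbf h(W)\rangle^2\big]\ge1+2g-3\eta'(k+1).$$
On the other hand, $\mathbb E_Q[w\chi\|\hat{\mathbf e}(Y)\|^2]\le1+3\eta'$. Subtracting, and using (9), gives the contradiction
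$$g\le\sum_{j=1}^{2k}\langle T_j,b_j\otimes v^{\otimes j}\rangle\le\sqrt{C'\,v^TNv}\le\sqrt{C'\tau}<g. \qquad ∎$$

### B.3 Selecting a Vector

**Lemma 7.** *There is a constant $\eta_0\in(0,1)$ with the following property. For every $m$ there are parameters $R,J,\lambda$ independent of $p$, and a continuous map $\Psi(M,T)$, such that for $M\in\mathcal M_m$ we have $\|\Psi\|\le B+1$, and*
$$\operatorname{dist}(\beta,V(M))+\nu\le\eta_0\quad\Longrightarrow\quad\|\Psi-\beta\|\le1/(5B).$$

*Proof.* Put $l=\alpha/(20B)$ and $\eta_0=l\sqrt\alpha/4$. Let $f_0:\mathbb R\to[0,1]$ be continuous, equal to 1 on $[-l,l]$ and to 0 outside $[-2l,2l]$.

Choose $R$ so that the first term of (8) is at most $\alpha/8$. Choose a polynomial $f_1$, of degree $J$, within $\alpha/4$ of $f_0$ on $|s|\le2R(B+2)$. Then choose $\lambda$ so that (8) is at most $\alpha/4$. For $\|b\|\le B+1$ and $i=0,1$, define
$$S_i(b)=\mathbb E_Q[w\chi f_i(\rho-b^TMx)].$$
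Then $|S_1-S_0|\le\alpha/4$, and $S_1$ is a polynomial in $b$ and $T_0$. Under $P$, the argument of $f_i$ is centered Gaussian with variance $\|\beta-Mb\|^2+\nu^2$.

If $S_1(b)>1/2$, then (3) gives $P\{|\rho-b^TMx|\le2l\}\ge\alpha/2$. Bounding the Gaussian density yields $\|\beta-Mb\|\le4l/\alpha=1/(5B)$.

Now assume the hypothesis, and let $b$ be within $\eta_0$ of the projection of $\beta$ on $V(M)$. The variance is then at most $4\eta_0^2$, so $P\{|\rho-b^TMx|>l\}\le\alpha/4$. Hence $S_0(b)\ge1-\varepsilon-\alpha/2$ and $S_1(b)\ge1/2+\alpha/4$.

Let $v_0$ be the volume of a ball of radius $\eta_0$. With integrals over $\|b\|\le B+1$, set
$$\Psi=\frac{\int Mb\,(S_1(b)-\frac12)_+\,db}{\max\{\int(S_1(b)-\frac12)_+\,db,\ \alpha v_0/4\}}.$$
This is continuous and has norm at most $B+1$. Under the hypothesis, it is an average of points within $1/(5B)$ of $\beta$. ∎

### B.4 Counting Variables

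The tensor $T$ has far more than $p^{2k}$ coordinates. It lies in a subspace of dimension $O(p^{2k})$, but that subspace moves with $M$. We therefore compress it continuously.

Call a statistic *available at cost $n$* if, for every $\eta>0$, there are a chain of blocks with $n$ new variables $a$, a compact set, and a continuous map $\Xi$ with the following property. For every $Q$ and $\theta$ and every $t>0$, stationarity puts $a/t$ in the compact set and $\Xi(a/t)$ within $\eta$ of the statistic. A continuous function of a bounded available statistic is available at the same cost.

**Lemma 8.** *If $M\in\mathcal M_m$ is available at cost $n$, then $(M,T)$ is available at cost $n+(m+2)^J\dim H+mp$.*

*Proof.* Put $n'=(m+2)^J\dim H+mp$. For subspaces $V$ of dimension $\min(m,p)$, consider the spaces $(\mathbb R^2\oplus V)^{\otimes J}\otimes\mathbb R^{\dim H}$. Their unit spheres form a compact smooth bundle of dimension less than $n'$. The condition $Ge=0$ imposes $n'$ independent equations on a linear map $G$ into $\mathbb R^{n'}$. So almost every $G$ has no zero on this bundle. Fix such a $G$ and rescale it so that $\|Ge\|\ge\|e\|$ on all these spaces.

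Write $\Phi_M=A\tilde\Phi$, where
$$A=(I_2\oplus M)^{\otimes J}\otimes I,\qquad\tilde\Phi=\chi(\zeta)(1,\rho,x)^{\otimes J}\otimes H(x).$$
The vector $\tilde\Phi$ is bounded for $\|x\|\le X$. For $\delta>0$, put
$$\Sigma=AG^TGA,\qquad O_M=GA(\Sigma+\delta I)^{-1/2}.$$
These depend continuously on the symmetric matrix $M$. For $M\in\mathcal M_m$ we have $\Sigma\succeq A^2$. The matrix $E=I-O_M^TO_M=\delta(\Sigma+\delta I)^{-1}$ therefore satisfies
$$\|EA\|^2\le\|AEA\|\le\delta\|A(A^2+\delta I)^{-1}A\|\le\delta.$$

Let $b\in\mathbb R^{n'}$ be the filter for the features $O_M\Phi_M$, and put $\hat T=O_M^Tb$. By (6) applied to $b$, the gradient of the original objective (5) at $\hat T$ is
$$-\mathbb E_Q\big[w_0(\lambda\langle\hat T,\Phi_M\rangle)\,E\Phi_M\big].$$
Strong convexity gives $\|\hat T-T\|\le\sqrt\delta\,\sup\|\tilde\Phi\|$. Fix $\delta$ to make this as small as required.

Also by strong convexity, the filter is uniformly continuous in its features, in the supremum norm on bounded sets and uniformly in $Q$. We may therefore replace $M$ by a sufficiently accurate $\Xi(\omega)$, where $\omega=a/t$. We may then approximate the compressed features by a smooth function $\varphi(x,\rho,\omega)$ with compact support in $(\rho,\omega)$.

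Apply Lemma 2 to $\|b\|^2/2+\lambda^{-1}\Upsilon(\lambda\langle b,\varphi\rangle)$. This gives a new variable $v\in\mathbb R^{n'}$ with $v/t$ bounded and arbitrarily close to $b$. Decode $T$ as $O_{\Xi(\omega)}^Tv/t$. None of the accuracies affects $n'$. ∎

**Proof of Lemma 3.** Put $\eta=g\eta_0/4$. Start from $M=0$ and run $i$ rounds of Lemma 6, where $(1-g)^iB\le\eta/g$. Then apply Lemma 7. The number of rounds, all ranks and all degrees are constants. By Lemma 8, $\Psi$ is available at cost $O(p^{2k})$.

Apply Lemma 2 to $\|b\|^2/2-b^T\hat\Psi(\omega)$, where $\hat\Psi$ is a smooth compactly supported approximation of the map that decodes $\Psi$. We obtain a new variable $\Delta\in\mathbb R^p$ with $\|\Delta/t-\Psi\|\le1/(20B)$. Set $\theta'=\theta+\Delta$.

Let $C_1=\max\{4,B/\eta\}$. If $\sigma(\theta)\ge C_1$, then $\nu\le\eta$, and the final $M$ satisfies $\operatorname{dist}(\beta,V(M))+\nu\le4\eta/g=\eta_0$. Hence $\|\theta'-\theta^*\|\le t/(4B)\le\sigma(\theta)/4$, and so $\sigma(\theta')\le\sigma(\theta)/2$. Otherwise,
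$$\sigma(\theta')\le\sigma(\theta)+\|\Delta\|\le C_1(1+B(B+2))=:C_0. \qquad ∎$$

### B.5 The Jump

**Proof of Lemma 4.** Write $\sigma=\sigma(\theta)$. Apply the filter to $H_2(x)=(xx^T-I)/\sqrt2$ with $\lambda=2^{-10}$. By (6) and (7), for every unit vector $e$,
$$P\{q>\tfrac14\}\le\tfrac1{32},\qquad \mathbb E_Q\big[\mathbf 1_{q\le1}(e^Tx)^2\big]\le1+\sqrt2\|T\|\le65. \tag{10}$$
Lemma 2 provides a variable $v$ such that $\hat q=\lambda\langle v/t,H_2(x)\rangle$ is within $1/4$ of $q$ for $\|x\|\le X$. Note that $t\hat q$ is linear in $v$. Define
$$F=4B(12+X)\max\{0,\ |r|-6Bt,\ t\hat q-t/2\}.$$
Add a variable $\Delta$ and the block $\max\{|r-x^T\Delta|,\,F\}$, with tolerance $1/100$. Put $\theta'=\theta+\Delta$.

Let $\mathcal K=\{|r|\le12Bt,\ q\le1\}$. By (4), $|r^*|\le|r|+XBt$. Off $\mathcal K$ we have $F\ge|r^*|$, as two cases show:

- If $|r|>12Bt$, the maximum in $F$ is at least $|r|/2$, while $|r^*|\le(1+X)|r|$.
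- If $|r|\le12Bt$ and $q>1$, the maximum is at least $t/4$, while $|r^*|\le(12+X)Bt$.

On $\mathcal K$ we have $|r^*|\le12B^2\sigma+|x^T(\theta-\theta^*)|$. By (10), $\mathbb E_Q[\mathbf 1_{\mathcal K}r^{*2}]\le C_2\sigma^2$ for a constant $C_2$.

Write $\theta'-\theta^*=he$ with $h>0$ and $\|e\|=1$, and suppose the conclusion fails. Then $\mathcal B=\mathcal K\cap\{|r^*|>h/\Lambda\}$ has $Q$-mass at most $c'=c+C_2/\Lambda^2$. Compare the block at $\theta'$ and at $\theta^*$:
$$d=\max\{|r^*-he^Tx|,F\}-\max\{|r^*|,F\}.$$
We bound $d$ on each region.

- Off $\mathcal K$, $d\ge0$.
- On $\mathcal B$, $d\ge-h|e^Tx|$. By (10), this region contributes at least $-h\sqrt{65c'}$.
- On $\mathcal K\setminus\mathcal B$, $d\ge-h/\Lambda$.
- On $\mathcal G=\{|r|\le6Bt,\ q\le\frac14,\ |e^Tx|\ge\frac18\}\subseteq\mathcal K$ we have $F=0$. So on $\mathcal G\setminus\mathcal B$, $d\ge h/8-2h/\Lambda$.

Finally, $Q(\mathcal G)\ge1-\frac1{36}-\frac1{32}-\frac18-\varepsilon\ge\frac14$. Therefore
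$$\mathbb E_Qd/h\ \ge\ \tfrac18(\tfrac14-c')-2/\Lambda-\sqrt{65c'}\ \ge\ \tfrac1{64}$$
for a small constant $c$ and a large constant $\Lambda$. This contradicts stationarity. ∎

### B.6 Final Step

**Proof of Theorem 1.** Every estimate is $\theta_0$ plus a sum of increments, so the link is linear. Every block is positively homogeneous in $y-x^T\theta_0$ and the remaining variables, which gives equivariance. The first and last blocks make the risk coercive, except along directions of $\theta_0$ in which it is constant. So the minimum is attained for every compactly supported $Q$. The number of steps is constant, so the size is $O(p^{2k})$.

Now assume (3). Consider a phase that takes $\sigma$ to $\sigma_+$, with error $h$ after its jump. Lemma 3 gives
$$\sigma_+\le\max\{C_0,\,h/\Lambda^2\}.$$
Lemma 4 gives $h<\Lambda^2\sigma$, since its interval must be nonempty when $h>0$. Thus $\sigma\le C_0$ implies $\sigma_+\le C_0$.

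If instead $\sigma_+>C_0$, then $\Lambda\sigma_+\le h/\Lambda$, and hence
$$Q\{\Lambda\sigma_+<|r^*|\le\Lambda\sigma\}>c.$$
If the final value of $\sigma$ exceeded $C_0$, this would hold in every phase. The $\lceil1/c\rceil$ events would be disjoint and have total mass greater than 1. So the final error is at most $C_0$. ∎

## C Lower Bounds

We use the following standard facts.

1. $|h_j(s)|\le e^{s^2/4}$ for all $j$ and $s$ [24].
2. The degree-$j$ Hermite component of a function $f$ on Gaussian space satisfies $\|f^{=j}\|_2\le(r-1)^{-j/2}\|f\|_r$ for $1<r\le2$. This is a form of hypercontractivity [25].
3. For a finite convex integrand with finite expectation, every subgradient of the expectation is the expectation of a measurable selection of subgradients [26].
4. Univariate polynomials of degree at most $m$ satisfy $\|f'\|_{L_1(\gamma)}\le C\sqrt m\,\|f\|_{L_1(\gamma)}$, with $C$ absolute [27].

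### C.1 Matching Arbitrary Statistics Exactly

Call a pair $(S,Y)$ of real random variables *$(m,C_0)$-hidden* if it has a density $1+b(s,y)$ with respect to $\gamma\otimes\mathrm{Law}(Y)$, and
$$\mathbb E[e^{S^2/4}\mid Y]\le C_0,\qquad \mathbb E[h_j(S)\mid Y]=0\quad(1\le j<m).$$
On $\mathbb R^n\times\mathbb R$, put $P_0=\gamma_n\otimes\mathrm{Law}(Y)$. For a unit vector $v$, put $b_v(x,y)=b(v^Tx,y)$ and $A_v=(1+b_v)P_0$. Under $A_v$, the pair $(v^Tx,y)$ is distributed as $(S,Y)$, and the rest of $x$ is an independent standard Gaussian.

**Lemma 9.** *Given $m$, $C_0$ and $\eta\in(0,1)$, there is $c>0$ such that the following holds for all large $n$, uniformly over $(m,C_0)$-hidden pairs. Let $\mathcal E$ be a space of bounded functions that contains the constants and has dimension $D\le c\,n^m/(\log n)^{2m}$.*

*Then for more than half of all unit $v$ there is a probability measure $Q_v\ll P_0$ with $\mathrm{TV}(Q_v,A_v)\le\eta$ and $\mathbb E_{Q_v}f=\mathbb E_{P_0}f$ for all $f\in\mathcal E$.*

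*Proof.* Below, $C$ depends only on $m$ and $C_0$, and we take $c\le1$.

*Truncation.* Take an Auerbach basis $f^{(1)},\dots,f^{(D)}$ of $\mathcal E\subset L_1(P_0)$, so that the basis vectors and their coefficient functionals have norm 1. The set $G=\{\sum_i|f^{(i)}|\le Dn\}$ satisfies $P_0(G^c)\le1/n$. Let
$$\mathcal F=\{f\mathbf 1_G:f\in\mathcal E,\ \|f\|_1\le1\},\qquad \delta_v=\sup_{f\in\mathcal F}\Big|\int fb_v\,dP_0\Big|.$$
Every member of $\mathcal F$ is bounded by $n^{m+1}$. We show that $\delta_v$ is small on average.

*Expansion.* Let $\beta_j(y)=\mathbb E[h_j(S)\mid Y=y]$. By Fact 1, $|\beta_j|\le C_0$. Smooth $b$ in $s$ by the Ornstein–Uhlenbeck operator with correlation $\rho<1$. By Mehler's formula, the result is $\sum_{j\ge m}\rho^j\beta_j(y)h_j(s)$, and it tends to $b$ in $L_1$ as $\rho\to1$. Hence, for $f\in\mathcal F$,
$$\Big|\int fb_v\,dP_0\Big|\le\sum_{j\ge m}|\langle f_j,h_{j,v}\rangle|,$$
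where $f_j(x)=\mathbb E[f(x,Y)\beta_j(Y)]$ and $h_{j,v}(x)=h_j(v^Tx)$.

We have $\|f_j\|_1\le C_0$ and $\|f_j\|_\infty\le C_0n^{m+1}$. Interpolating, and using Fact 2 with $r=1+1/\log n$, gives
$$\|f_j^{=j}\|_2\le C\min\{(\log n)^{j/2},\,n^{m+1}\}.$$

*Averaging.* For each $j$, the functions $f_j^{=j}$ span a space of dimension at most $D$. Let $\Pi_j$ be the orthogonal projection onto it. Since $\langle h_{j,v},h_{j,v'}\rangle=(v^Tv')^j$, the operator $\mathbb E_v[h_{j,v}\otimes h_{j,v}]$ has squared Hilbert–Schmidt norm
$$\mu_j=\mathbb E(v^Tv')^{2j}=\prod_{i=0}^{j-1}\frac{2i+1}{n+2i}.$$
Cauchy–Schwarz for the trace gives $\mathbb E_v\|\Pi_jh_{j,v}\|^2\le\sqrt{D\mu_j}$. Therefore
$$\mathbb E_v\delta_v\le C\sum_{j\ge m}\min\{(\log n)^{j/2},n^{m+1}\}\,(D\mu_j)^{1/4}.$$

Put $J=5m+8$. For $j<J$ we have $\mu_j\le Cn^{-j}$, so these terms total at most $Cc^{1/4}$. For $j\ge J$ and $n\ge17$, telescoping gives
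$$\mu_j\le\mu_J\prod_{i=J}^{j-1}\frac{2i+1}{2i+17}\le Cn^{-J}j^{-8},$$
so these terms total at most $C/n$. Put $\delta=\eta/4$. For small $c$ and large $n$, Markov's inequality shows that more than half of all $v$ have $\delta_v\le\delta$.

*Exact correction.* Fix such a $v$. The functional $f\mapsto\int f\mathbf 1_Gb_v\,dP_0$ has norm at most $\delta$ on $\mathcal E\subset L_1(P_0)$. By Hahn–Banach, it is represented by a function $c_v$ with $|c_v|\le\delta$. Define
$$Q_v=\Big(1+\frac{\mathbf 1_Gb_v-c_v}{1+\delta}\Big)P_0 .$$
This is nonnegative because $b_v\ge-1$. It agrees with $P_0$ on $\mathcal E$, and in particular has mass 1.

Since $\mathbf 1_G\in\mathcal F$, $\int b_v\,dP_0=0$ and $|b_v|\le b_v+2$, we have $\int_{G^c}|b_v|\,dP_0\le\delta+2/n$. Also $\|b_v\|_1\le2$. Hence
$$2\,\mathrm{TV}(Q_v,A_v)\le\|\mathbf 1_{G^c}b_v+c_v+\delta b_v\|_1\le4\delta+2/n\le2\eta. \qquad ∎$$

**Lemma 10.** *In the setting of Lemma 9, let $L$ and $U$ be as in Definition 1, with data in $\mathbb R^{n+1}$ and size at most $c\,n^m/(\log n)^{2m}-2$. Then there are a unit vector $v$ and compactly supported laws $Q_+,Q_-$ with $\mathrm{TV}(Q_\pm,A_{\pm v})\le2\eta$ whose risks have a common minimizer.*

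*Proof.* Take a ball $\mathcal B$ with $P_0(\mathcal B)\ge1-\eta$, and let $u$ minimize the risk under $P_0(\cdot\mid\mathcal B)$. By Fact 3, there is a measurable $\psi$ with $\psi(z)\in\partial L(z;u)$ almost everywhere on $\mathcal B$ and
$$\langle\mathbb E_{P_0}[\psi\mathbf 1_{\mathcal B}],\,u'-u\rangle\ge0\quad\text{for all }u'\in U. \tag{11}$$
It is bounded on $\mathcal B$, because $L$ is bounded on bounded sets.

Apply Lemma 9 to the span of $1$, $\mathbf 1_{\mathcal B}$ and the coordinates of $\psi\mathbf 1_{\mathcal B}$. A set containing more than half of the sphere contains a pair $\pm v$. Put $Q_\pm=Q_{\pm v}(\cdot\mid\mathcal B)$. Both laws are absolutely continuous with respect to $P_0$ and satisfy (11). By convexity, $u$ minimizes both risks. ∎

### C.2 The Gaussian Design

**Proof of Theorem 2.** Put $l=k-1$, and choose $\eta>0$ with $\varepsilon_l+4\eta\le\min(\varepsilon,1)$.

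We begin with a classical quadrature rule [16]. Consider the symmetric tridiagonal matrix with off-diagonal entries $\sqrt1,\dots,\sqrt l$ and diagonal $(0,\dots,0,\tau)$. Let $\pi_\tau$ be its spectral measure at the first basis vector. Counting closed walks shows that $\pi_\tau$ has the moments of $\gamma$ up to order $2l$, and that its moment of order $2l+1$ is $l!\,\tau$.

If $h_l(y)\ne0$, put $\tau(y)=\sqrt{l+1}\,h_{l+1}(y)/h_l(y)$. By the Hermite recurrence, $(h_0(y),\dots,h_l(y))$ is then an eigenvector with eigenvalue $y$. So $\pi_{\tau(y)}$ has an atom of mass $1/K_l(y)$ at $y$. The mixture
$$\bar\pi_y=(1-\eta)\pi_{\tau(y)}+\eta\,\pi_{-(1-\eta)\tau(y)/\eta}$$
matches $\gamma$ up to order $2l+1=2k-1$.

Choose a compact set $I\subseteq[-a_l,a_l]$ that avoids the zeros of $h_l$ and has $\gamma(I)\ge1-\varepsilon_l-\eta$. Let $Y$ have law proportional to $\mathbf 1_IK_l\,d\gamma$. By (2), this law dominates $\mathbf 1_IK_l\,d\gamma$. Given $Y$, draw $S_0\sim\bar\pi_Y$. Then $S_0$ is bounded, and the law of $Y$ restricted to the event $S_0=Y$ dominates $(1-\eta)\mathbf 1_I\,d\gamma$.

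For $R>0$, put $\rho=R/\sqrt{1+R^2}$ and $S=\rho S_0+\sqrt{1-\rho^2}\,G$, with $G$ an independent standard normal. We have $\mathbb E[h_j(S)\mid Y]=\rho^j\,\mathbb E[h_j(S_0)\mid Y]$ and $S^2\le S_0^2+G^2$. So $(S,Y)$ is $(2k,C_0)$-hidden, with $C_0$ independent of $R$. Its law is within total variation $\varepsilon_l+2\eta$ of the standard bivariate normal with correlation $\rho$.

Multiply the response by $\sqrt{1+R^2}$. Then $A_v$ is within $\varepsilon_l+2\eta$ of $P_{Rv}$. Lemma 10 with $n=p$ gives laws within $\varepsilon$ of $P_{Rv}$ and $P_{-Rv}$ that share a minimizer. Whatever the link, the maximum bias is at least $R$. The requirements on $p$ and on the size do not depend on $R$, so the bias is infinite. ∎

### C.3 Designs in General Position

The idea is that a polynomial of degree $d$, slightly contaminated, can hide order $d^2$ moments.

**Proof of Theorem 3.** Assume $\varepsilon<1$ and put $\eta=\varepsilon/5$. Choose $a$ with $\gamma\{|s|>a\}\le\eta$. Below, $C_a$ depends only on $a$.

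For odd $d$, let $F$ be the rescaled Chebyshev polynomial defined by $F(a\cos\vartheta)=\cos d\vartheta$. Dividing the range $[0,\pi]$ of $\vartheta$ into $d$ equal parts divides $[-a,a]$ into intervals $I_1,\dots,I_d$ of length at most $\pi a/d$. The polynomial $F$ maps each $I_i$ bijectively onto $[-1,1]$. Call the inverse $s_i$, and define
$$\nu_y=\sum_i\gamma(I_i)\,\delta_{s_i(y)}+\gamma|_{\{|s|>a\}}.$$

Let $Y_0$ be the cosine of a uniform angle, and first draw $S\sim\nu_{Y_0}$. On $|S|\le a$ we have $Y_0=F(S)$. There the density of $\vartheta=\arccos(S/a)$ is its density under $\gamma$, which is Lipschitz, averaged over each of the $d$ parts. So $(S,Y_0)$ is within total variation $\eta+C_a/d$ of $(G,F(G))$, where $G\sim\gamma$.

For a polynomial $f$ of degree less than $m$, Fact 4 gives
$$\Big|\int f\,d(\nu_y-\gamma)\Big|\le\sum_i\gamma(I_i)\int_{I_i}|f'(s)|\,ds\le\frac{\pi a}{d}e^{a^2/2}\|f'\|_{L_1(\gamma)}\le\frac{C_a\sqrt m}{d}\|f\|_{L_1(\gamma)} .$$
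Take $m=\lfloor(\eta d/C_a)^2\rfloor$, with $d$ so large that $m>\kappa d$ and $C_a/d\le\eta$.

By Hahn–Banach, the functional on the left is integration against $c_y\,d\gamma$ for some function with $|c_y|\le\eta$. Choosing the one of least $L_2$ norm makes it measurable in $y$. The probability measure
$$\nu_y'=\frac{\nu_y+(\eta-c_y)\gamma}{1+\eta}$$
matches $\gamma$ on all polynomials of degree less than $m$, and is within $\eta$ of $\nu_y$.

Now draw $S\sim\nu'_{Y_0}$ instead, and put $Y=Y_0+\xi/R$ with $\xi$ an independent standard normal. The marginal of $S$ is absolutely continuous, so $(S,Y)$ has a density. This pair is $(m,C_0)$-hidden with $C_0$ independent of $R$. Its law is within $3\eta$ of that of $(G,\,F(G)+\xi/R)$.

It remains to define the design. Let $n$ be largest with $\binom{n+d}{d}\le p$, and let $\tilde x\sim\gamma_n$. Let $x$ list the first $p$ monomials in $\tilde x$, ordered by degree. A nonzero polynomial vanishes with probability zero, so this design is in general position. For each unit $v$ there is a vector $\theta_v$ with $x^T\theta_v=F(v^T\tilde x)$. Since $F$ is odd, $\theta_{-v}=-\theta_v$. By compactness, $\min_v\|\theta_v\|>0$.

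Because $p=O(n^d)$ and $m>\kappa d$, we have $p^\kappa=o(n^m/(\log n)^{2m})$. Apply Lemma 10 to the loss composed with the map $(\tilde x,Y)\mapsto(x,RY)$, and push the resulting laws forward. They lie within $5\eta=\varepsilon$ of $P_{R\theta_v}$ and $P_{-R\theta_v}$ and share a minimizer. The maximum bias is therefore at least $R\min_v\|\theta_v\|$ for every $R$. ∎

## Auxiliary References

[24] J. Indritz. An inequality for Hermite polynomials. *Proc. Amer. Math. Soc.*, 12, 1961.

[25] S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.

[26] R. T. Rockafellar and R. Wets. On the interchange of subdifferentiation and conditional expectation for convex functionals. *Stochastics*, 7, 1982.

[27] G. Freud. On Markov–Bernstein-type inequalities and their applications. *J. Approx. Theory*, 19, 1977.
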